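# Validity and failure of second order necessary conditions for semilinear heat equations with a prescribed final state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of a semilinear heat equation whose whole final state is prescribed. In dimensions at most three, and for optimal controls that do not stay on the boundary of the control set near the final time, we prove a second order necessary condition on the critical directions that vanish before the final time. We then show that it does not extend to all critical directions. On the disc, with smooth time dependent coefficients and a control acting near the centre, we construct a unique global minimizer at which the control constraint is inactive, the multiplier is unique and normal, and the second variation is negative in a critical direction. The nonlinear term can be chosen to vanish to any prescribed finite order along the minimizer. When it is removed, the same trajectory is not even a local minimizer.

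**Mathematics Subject Classification.** 49K20, 93B05.

**Keywords.** Optimal control, semilinear heat equation, final state constraint, second order necessary condition, null controllability.

## 1. Introduction

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded domain with $C^2$ boundary, $\omega\subset D$ a nonempty open set, and $T>0$. Put $Q=(0,T)\times D$ and $Q_\omega=(0,T)\times\omega$. Write $H=L^2(D)$, and regard $H_1=L^2(\omega)$ as a subspace of $H$. Given a nonempty bounded closed set $U\subset H_1$, denote by $\mathcal U$ the set of measurable maps $[0,T]\to U$.

For $x_0,x_T\in H$, we minimize
$$J(u)=\int_0^TL(t,x(t),u(t))\,dt$$
over the controls $u\in\mathcal U$ for which the solution of
$$x_t=\Delta x+f(t,\xi,x)+u\ \text{ in }Q,\qquad x|_{\partial D}=0,\qquad x(0)=x_0 \tag{1.1}$$
satisfies $x(T)=x_T$. Such controls are called admissible. All parabolic equations below carry the Dirichlet condition. Our standing assumptions are the following.

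**(H1)** $f$ is measurable in $(t,\xi)$ and $C^2$ in $x\in\mathbb R$. The function $f(\cdot,\cdot,0)$ and the derivatives $f',f''$ in $x$ are bounded.

**(H2)** $L$ is measurable in $t$ and $C^2$ on $H\times H_1$. Together with its first two derivatives, it is bounded on bounded sets.

**Definition 1.1.** An admissible control $\bar u$ with state $\bar x$ is a local minimizer if $J(u)\ge J(\bar u)$ for all admissible $u$ close enough to $\bar u$ in $L^1(0,T;H_1)$.

Frankowska and Lü [7] obtained second order necessary conditions for evolution equations with final point equality constraints and arbitrary bounded closed control sets. Their results involve the closed image, under the linearized constraint, of a linearized reachable set. This image must have interior points or lie in a proper closed subspace [7, Thms. 2.5, 2.9, 2.10 and 2.13].

One case is left out: the image may span a dense subspace and have empty interior. This is what happens for (1.1) when $U$ has interior points. Accordingly, the parabolic example of [7] has only finitely many equality constraints. Other second order results for parabolic problems (e.g. [1, 3, 8]) concern finitely many or pointwise constraints.

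In the omitted case, a multiplier need not exist in $H$ (see [4, 10]). We ask a different question. *If there is a unique normal multiplier, must the second variation be nonnegative on the critical directions?* One may expect so, because (1.1) is exactly controllable to trajectories. We prove that the answer is yes for directions that vanish before $T$, and no in general. To our knowledge, neither statement was known.

The negative answer faces two obstacles.

- Null controllability makes every direction that vanishes before $T$ tangent to the admissible set. We therefore need a critical direction that is not a limit of such directions. For potentials $a_1(\xi)+a_2(t)$ there is none, by the dual form of a result of Wang, Xu and Zhang [13, Prop. 4.2].
- Such a direction does not yet give a counterexample, since for a linear equation every solution of the linearized constraint is tangent. The nonlinearity must exclude it, whatever corrections are made to the control.

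We use the whispering gallery modes of the disc, whose weak observability from the centre was exploited by Laurent and Léautaud [9]. A small potential passes a component of the state from each mode to the next, an idea that goes back to Meshkov [11]. The nonlinearity acts with a definite sign on other modes, as quadratic drifts do in [2]. The key point is an exact cancellation (Lemma 3.4), which prevents the control from using the potential to remove the transported component.

Section 2 states the results, Section 3 contains the tools and the construction, and Section 4 gives the proofs. Section 5 presents two examples.

## 2. Statement of the main results

We write $\langle\cdot,\cdot\rangle$ for the scalar product of $H$ and $\|\cdot\|$ for the norm of $L^2(Q)$. For $z\in U$ and $u\in H_1$, the second order adjacent set is
$$T^{b(2)}_U(z,u)=\{v\in H_1\mid \operatorname{dist}(z+\delta u+\delta^2v,U)=o(\delta^2)\text{ as }\delta\to0^+\}.$$

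Let $\bar u$ be a local minimizer. The symbol $[t]$ means evaluation along $(\bar x,\bar u)$. Put $a=f'(t,\xi,\bar x)$, and let $y_u$ solve
$$y_t=\Delta y+ay+u,\qquad y(0)=0. \tag{2.1}$$
Define
$$\mathcal K=\{u\in L^2(Q_\omega)\mid y_u(T)=0\},\qquad \mathcal K_0=\{u\in\mathcal K\mid (y_u,u)=0\text{ near }t=T\}.$$

The Hamiltonian is $\mathcal H(t,x,u,p)=L(t,x,u)+\langle p,f(t,\cdot,x)+u\rangle$. An *adjoint state* is a solution $p\in C([0,T);H)$ of
$$-p_t=\Delta p+ap+L_x[t], \tag{2.2}$$
with no condition at $T$. Given $p$, set $\mathcal H_u[t]=L_u[t]+p(t)|_\omega$ and
$$\Omega_\tau(u)=\int_0^\tau\Big(L''[t]\big((y_u,u),(y_u,u)\big)+\int_Dp\,f''(t,\xi,\bar x)\,y_u^2\,d\xi\Big)dt .$$

As in [7], we call $u\in L^2(0,\tau;H_1)$ *critical on* $(0,\tau)$ if there is $c\in L^2(0,\tau)$ such that, for all small $\delta>0$,
$$\langle\mathcal H_u[t],u(t)\rangle=0,\qquad \operatorname{dist}(\bar u(t)+\delta u(t),U)\le c(t)\delta^2\quad\text{a.e. in }(0,\tau).$$
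The linearized final constraint is imposed separately.

The following assumption replaces the controllability hypothesis of [7].

**(H3)** For every $\tau<T$, the set $\{t\in(\tau,T)\mid\bar u(t)\in\operatorname{int}U\}$ has positive measure.

**Theorem 2.1.** *Assume (H1)–(H3).*

(i) *Exactly one adjoint state satisfies*
$$\mathcal H(t,\bar x(t),\bar u(t),p(t))=\min_{w\in U}\mathcal H(t,\bar x(t),w,p(t))\quad\text{a.e. in }(0,T). \tag{2.3}$$
*If $L$ is replaced by $0$ in (2.2) and (2.3), the only solution is $p=0$.*

(ii) *For every $\tau<T$ there is $C_\tau$ with the following property. If $u$ is critical on $(0,\tau)$, and $v\in L^2(0,\tau;H_1)$ satisfies $v(t)\in T_U^{b(2)}(\bar u(t),u(t))$ a.e., then*
$$\frac12\Omega_\tau(u)+\int_0^\tau\langle\mathcal H_u[t],v(t)\rangle\,dt\ \ge\ -C_\tau|y_u(\tau)|_H^2 . \tag{2.4}$$

When $y_u(\tau)=0$, (2.4) has the form of the condition in [7], curvature term included. Part (i) is included to identify the multiplier; for adjoint states that blow up at $T$ in linear problems, see [4].

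**Corollary 2.2.** *Assume (H1), (H2), that $\operatorname{dist}(\bar u(t),H_1\setminus U)\ge\rho>0$ a.e., and that $p\in L^\infty(0,T;H)$. Then $\Omega_T\ge0$ on $\operatorname{cl}\mathcal K_0$. If, in addition, $a$ does not depend on $t$ near $T$, then $\Omega_T\geq0$ on $\mathcal K$.*

Our main result shows that the last assumption cannot be dropped. Let $g$ satisfy:

**(G)** $g\in C^2(\mathbb R)$, $g'$ and $g''$ are bounded, $g(0)=g'(0)=0$, and $g(s)\ge c\min\{1,|s|^\nu\}$ for some $c>0$ and $\nu\ge2$.

For $\mu\in[-1,1]$, consider the data
$$x_0=x_T=0,\qquad f=a(t,\xi)x+\mu\,b(t,\xi)g(x),\qquad L=\tfrac12|u|_{H_1}^2-\tfrac12\langle\psi(t),x\rangle^2. \tag{2.5}$$
The linearization at the zero trajectory is (2.1), whatever the value of $\mu$.

**Theorem 2.3.** *Let $D$ be the unit disc of $\mathbb R^2$ and assume (G). There are $r_0\in(0,1)$ and $a,b\in C^\infty(\overline Q)$ with the following property. For every open set $\omega$ with $0\in\omega\subset\{|\xi|<r_0\}$, there exist $\psi\in C^\infty(\overline Q)$, $u^*\in L^\infty(Q_\omega)$ and $\delta>0$ such that:*

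(i) *$u^*\in\mathcal K$ and $\|u^*\|^2<\int_0^T\langle\psi(t),y_{u^*}(t)\rangle^2dt$.*

(ii) *If $0<|\mu|\le1$, then $J(u)\ge\frac38\|u\|^2$ for every $u\in L^2(Q_\omega)$ such that $x(T)=0$ and $|\mu|\,\|u\|\le\delta$.*

**Corollary 2.4.** *In the setting of Theorem 2.3, let $0\in\operatorname{int}U$.*

*If $0<|\mu|\le1$, then $\bar u=0$ is a strict local minimizer, and it is the unique global minimizer when $|\mu|$ is small. Its multiplier is normal, and its unique adjoint state is $p=0$. The direction $u^*\in\mathcal K$ is critical on $(0,T)$, the curvature term vanishes, and*
$$\Omega_T(u^*)<0.$$
*If $\mu=0$, then $\bar u=0$ is not a local minimizer.*

**Remark 2.5.** The example uses the disc, a small control region and time dependent coefficients. We do not know whether the same failure occurs for autonomous equations or in every domain of dimension $d\ge2$.

## 3. Preliminaries

### 3.1. Steering to a trajectory

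Put $\mathcal V(\sigma,\tau)=C([\sigma,\tau];H)\cap L^2(\sigma,\tau;H_0^1(D))$. By the energy estimate, solutions of (1.1) in this space depend in a Lipschitz way on the initial datum and on $u\in L^1(\sigma,\tau;H_1)$. Since $H^1_0(D)\subset L^4(D)$,
$$|f(\cdot,\cdot,\bar x+z)-f(\cdot,\cdot,\bar x)-az|_{L^1(\sigma,\tau;H)}\le C|z|_{\mathcal V(\sigma,\tau)}^2 . \tag{3.1}$$

We use the following observability inequality [12]; see [14, Thm. 1.1] for a more general form. If $E\subset(\tau,\tau')$ has positive measure and $|V|\le A$, then every solution of $-\varphi_t=\Delta\varphi+V\varphi$ on $[\tau,\tau']$ satisfies
$$|\varphi(\tau)|_H\le C\int_E\int_\omega|\varphi|\,d\xi\,dt, \tag{3.2}$$
where $C$ depends on $V$ only through $A$.

**Lemma 3.1.** *Let $E\subset(\tau,\tau')$ have positive measure. There is $C$ such that, for each $\zeta\in H$, some $v$ vanishing outside $E$, with $|v|_{L^\infty(\tau,\tau';H_1)}\le C|\zeta|_H$, steers the linearized equation from $\zeta$ at time $\tau$ to $0$ at time $\tau'$. For another such $v$, the control $\bar u+v$ steers the nonlinear equation from $\bar x(\tau)+\zeta$ to $\bar x(\tau')$.*

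*Proof.* The first claim is the dual form of (3.2), and it holds uniformly for potentials bounded by $\sup|f'|$.

The second follows by the usual fixed point argument [6]. To $z\in L^2((\tau,\tau')\times D)$ associate the potential $\int_0^1f'(t,\xi,\bar x+sz)\,ds$, and the set of trajectories from $\zeta$ to $0$ for this potential whose controls satisfy the stated conditions. This map has nonempty convex values contained in a fixed compact set, and its graph is closed. Kakutani's theorem gives a fixed point. ∎

### 3.2. Eigenfunctions of the disc

For the rest of Section 3, $D$ is the unit disc, with polar coordinates $(r,\theta)$ and $s=r^2$. Set $P=\partial_t-\Delta$ and $P^*=-\partial_t-\Delta$. The letter $K$ denotes absolute constants.

Let $\beta_{m,1}<\beta_{m,2}<\cdots$ be the positive zeros of the Bessel function $J_m$, and put $\lambda_m=\beta_{m,1}^2$. It is classical [15, Chap. XV] that $\beta_{0,n}\ge n$ and that, for $m\ge1$,
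$$m^2\le\lambda_m\le m^2+Km^{4/3},\qquad \beta_{m,n+1}-\beta_{m,n}\ge\pi . \tag{3.3}$$
By the product formula for $J_m$, the function $\phi_m=R_m(r)\cos m\theta$, where
$$R_m=r^m(1-s)E_m(s),\qquad E_m(s)=\prod_{n\ge2}\big(1-s\lambda_m/\beta_{m,n}^2\big),$$
is a Dirichlet eigenfunction with eigenvalue $\lambda_m$. The function $E_0$ is smooth and positive on $[0,1]$.

**Lemma 3.2.** *For $m,l\ge1$ we have $e^{-Km}\le E_m\le1$ and $|(\log E_m)^{(l)}|\le C_lm^{2l}$ on $[0,1]$.*

*Proof.* Put $\sigma=\beta_{m,1}/\pi\le Km$. By (3.3), the zeros $s_1<s_2<\cdots$ of $E_m$ satisfy $s_n\ge1+n^2/\sigma^2$. Hence
$$E_m\ge\prod_{n\ge1}(1+\sigma^2/n^2)^{-1}=\frac{\pi\sigma}{\sinh\pi\sigma}\ge e^{-\pi\sigma}.$$
Moreover, $|(\log E_m)^{(l)}(s)|=(l-1)!\sum_n(s_n-s)^{-l}\le C_l\sigma^{2l}$. ∎

The next lemma uses the moment method [5]. What matters is that its exponent does not depend on $\omega$.

**Lemma 3.3.** *Let $0\in\omega$. For each integer $k\ge1$ there is a radial control $v$, supported in $\omega$ and with $|v|\le C_\omega e^{25k}$, such that the solution of $Py=v$, $y(0)=0$ satisfies $y(1/k)=\phi_0$.*

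*Proof.* Put $\Lambda_n=\beta_{0,n}^2$, $M=12k$, $\tau_n=2/\max\{n,M\}^2$, and
$$F(z)=\operatorname{sinc}^2(z/M)\prod_{n\ge2}(1-iz/\Lambda_n)\operatorname{sinc}(\tau_nz),$$
where $\operatorname{sinc}z=\sin z/z$. This entire function has exponential type at most $2/M+\sum\tau_n\le1/(2k)$.

For real $z$ we have $|\operatorname{sinc}z|\le(1+z^2/4)^{-1/2}$. The $n$-th factor of the product is therefore at most $\max\{1,M^2/n^2\}$ in modulus, and $|F(z)|\le e^{2M}\operatorname{sinc}^2(z/M)$. By the Paley–Wiener theorem, $F(z)=\int\sigma(t)e^{izt}dt$ for a real function $\sigma$ supported in $[-\frac1{2k},\frac1{2k}]$, with $|\sigma|\le Me^{2M}$.

We have $F(-i\Lambda_n)=0$ for $n\ge2$ and $F(-i\Lambda_1)\ge E_0(1)>0$. Let $\varphi$ be the indicator function of a centred disc contained in $\omega$. Expanding in radial eigenfunctions, we see that the control $\sigma(t-\frac1{2k})\varphi(\xi)$ gives $y(1/k)=c_k\phi_0$ with $\inf_kc_k>0$. Divide it by $c_k$. ∎

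### 3.3. Construction of the coefficients

Let $N\ge8$ be a large parameter and $r_0=e^{-4N}$. For $j\ge j_0\geq1$, put
$$k_j=2^j,\quad m_j=\tfrac32k_j,\quad\varepsilon_j=e^{-Nk_j},\quad t_j=T-\frac N{k_j},\quad W_j=\Big[t_j,t_j+\frac1{k_j}\Big],\quad Q_j=W_j\times D .$$
We take $j_0$ so large that $t_{j_0}>1/k_{j_0}$. Observe that
$$\varepsilon_{j+1}=\varepsilon_j^2,\qquad r_0^{k_j}=\varepsilon_j^4,\qquad t_j-t\ge\frac{N-2}{k_j}\ \text{ for }t\in W_i,\ i<j. \tag{3.4}$$

**Conventions.** We write $A_j\lesssim B_j$ if $|A_j|\le Ce^{Kk_j}B_j$. Here $K$ is absolute, while $C$ may depend on the data, on $N$ and, once it has been fixed, on $j_0$. It never depends on $j$, $\mu$ or the control.

Only finitely many constants $K$ occur. We fix $N$ so that $N>(8\nu+40)K$ for all of them. Then
$$A_j\lesssim\varepsilon_j^{\,e}\ \text{ with }\ e\ge\frac1{8\nu+40}\quad\Longrightarrow\quad\sum_j|A_j|<\infty . \tag{3.5}$$

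The letter $h$ stands for any family of smooth functions of $(t,s)\in W_j\times[0,1]$ such that $|h|_{C^l}\le C_le^{Kk_j}$ for every $l$, with $K$ independent of $l$. It may change at each occurrence. Such families are stable under sums, products and differentiation.

Define
$$q_j=\Psi_j\cos k_j\theta,\qquad\Psi_j=\varepsilon_j^{-3}e^{-\lambda_{k_j}(T-t)}R_{k_j},\qquad\eta_j=\varepsilon_j^{3}e^{\lambda_{k_j}(T-t)}\frac{\phi_{k_j}}{|\phi_{k_j}|_H^2}.$$
Then $P^*q_j=0$ and $P\eta_j=0$, and $\langle\eta_i,q_j\rangle$ equals $1$ if $i=j$ and $0$ otherwise. On $Q_j$, set $Y=d_je^{-\lambda_0t}\phi_0$, where $d_j=e^{-26k_j}$.

Write $k=k_j$. By (3.3), for $t\in W_j$ and $\sigma\in\{1,2\}$,
$$|\lambda_{\sigma k}(T-t)-\sigma^2Nk|\le Kk+C.$$
Together with Lemma 3.2, this gives on $Q_j$
$$\begin{aligned}q_j&=\varepsilon_j^{-2}r^k(1-s)h\cos k\theta,&\qquad q_{j+1}&=\varepsilon_j^{-2}r^{2k}(1-s)h\cos2k\theta,\\ \eta_j&=\varepsilon_j^{2}r^k(1-s)h\cos k\theta,&\eta_{j+1}&=\varepsilon_j^{2}r^{2k}(1-s)h\cos2k\theta,\end{aligned} \tag{3.6}$$
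and $Y=(1-s)h$. In these five formulas, $1/h$ is a family of the same kind.

The other modes are smaller on $Q_j$. For $i<j$ we have $|q_i|\le\varepsilon_i^{-3}$. For $i\ge j+2$ we have $|q_i|\le e^{3Nk_i-4(N-1)k_i}\le e^{-k_i}$. Thus
$$\sum_{i\ne j,j+1}|q_i|\le C\varepsilon_j^{-3/2}\quad\text{on }Q_j . \tag{3.7}$$

Fix $\kappa\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Fix $\gamma\in C_c^\infty(0,1)$ with $0\le\gamma\le1$ and $\gamma=1$ on $[\frac13,\frac23]$. Put $\kappa_j(t)=\kappa(k_j(t-t_j))$ and $\gamma_j(t)=\gamma(k_j(t-t_j))$.

On $Q_j$, let
$$G=\frac{R_{2k}^2}{|\phi_{2k}|_H^2}-\frac{R_k^2}{|\phi_k|_H^2},\qquad I(r)=\int_0^rG(\rho)\rho\,d\rho,\qquad\alpha=\kappa_j'(t)\int_0^r\frac{I(\rho)\,d\rho}{2\rho\,Y(t,\rho)\Psi_j(t,\rho)} .$$
We define a function $\eta$ on $[0,T)\times D$ as follows:

- $\eta=0$ before $W_{j_0}$, and $\eta=\kappa_{j_0}\eta_{j_0+1}$ on $Q_{j_0}$;
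- $\eta=\eta_{j+1}$ between $W_j$ and $W_{j+1}$;
- $\eta=(1-\kappa_j)\eta_j+\kappa_j\eta_{j+1}+\alpha Y\cos k\theta$ on $Q_j$ for $j>j_0$.

Finally, put $a^0=P\eta/Y$ on each $Q_j$.

**Lemma 3.4.** (a) *On $Q_j$, both $a^0$ and $\eta/Y$ have the form*
$$\varepsilon_j^2\big(r^kh\cos k\theta+r^{2k}h\cos2k\theta\big).$$
*Moreover, $a^0=0$ wherever $\gamma_j\ne1$.*

(b) *For $j>j_0$, the mean of $a^0(q_j+q_{j+1})$ over $\theta$ equals $P^*\zeta_j$, where $\zeta_j=-\frac12\alpha\Psi_j$. The function $\zeta_j$ is smooth and radial, vanishes on $\partial D$ and near the endpoints of $W_j$, and satisfies $\zeta_j\lesssim r^{2k}$.*

*Proof.* (a) We have $G=s^k(1-s)^2h$. Also $I(1)=\frac1\pi-\frac1\pi=0$, so
$$I=\frac12\int_0^sG\,ds'=-\frac12\int_s^1G\,ds'.$$
Use the first integral for $s\le\frac23$ and the second for $s\ge\frac13$, rescaling each to $[0,1]$. This gives $I=s^{k+1}(1-s)^3h$. By (3.6),
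$$\alpha_r=\kappa_j'\varepsilon_j^2r^{k+1}(1-s)h,\qquad\alpha=\kappa_j'\varepsilon_j^2r^{k+2}h . \tag{3.8}$$

Write $\Delta_r=\partial_r^2+r^{-1}\partial_r$. Since $PY=0$,
$$P(\alpha Y\cos k\theta)=B\cos k\theta,\qquad B=Y\Big(\alpha_t-\Delta_r\alpha+\frac{k^2}{r^2}\alpha\Big)-2\alpha_rY_r .$$
The factor $1-s$ in $\alpha_r$ cancels the zero of $Y$ on the boundary. Hence $B/Y=\varepsilon_j^2r^kh$. Since
$$P\eta=\kappa_j'(\eta_{j+1}-\eta_j)+B\cos k\theta,$$
claim (a) follows from (3.6). On $Q_{j_0}$ only the term with $\eta_{j_0+1}$ is present.

(b) The mean of $(P\eta)(q_j+q_{j+1})$ over $\theta$ is $\frac12(\kappa_j'G+\Psi_jB)$. As $P^*q_j=0$,
$$P^*(\alpha\Psi_j)=\Psi_j\Big(-\alpha_t-\Delta_r\alpha-\frac{k^2}{r^2}\alpha\Big)-2\alpha_r\partial_r\Psi_j .$$
By the definition of $\alpha$, it follows that
$$\Psi_jB+YP^*(\alpha\Psi_j)=-\frac2r\,\partial_r(rY\Psi_j\alpha_r)=-\kappa_j'G .$$
The mean is therefore $YP^*\zeta_j$, and we divide by $Y$. The remaining claims follow from $\zeta_j=\kappa_j's^{k+1}(1-s)h$. ∎

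The constants in (a) do not depend on $j_0$. We now fix $j_0$ so large that $|\eta/Y|\le\frac12$ on all the $Q_j$, and define
$$a=\frac{P\eta}{Y+\eta}=\frac{a^0}{1+\eta/Y},\qquad b=\varepsilon_j^2\gamma_j(t)\phi_{m_j}\qquad\text{on }Q_j,$$
with $a=b=0$ elsewhere.

Each $C^l$ norm of $a$ and $b$ on $Q_j$ is at most $C_le^{Kk_j}\varepsilon_j^2$. Thus $a,b\in C^\infty(\overline Q)$, and both vanish to infinite order at $T$. Let $\varrho=\varepsilon_j^{7/4}$ on $Q_j$ and $\varrho=0$ elsewhere. Then
$$|a|+|b|\le C\varrho\ \text{ on }Q,\qquad a\lesssim\gamma_j\varepsilon_j^2r^{k_j}\ \text{ and }\ a-a^0\lesssim\varepsilon_j^4\ \text{ on }Q_j. \tag{3.9}$$

### 3.4. A functional carried by the final time

Let $0\in\omega\subset\{r<r_0\}$. We consider solutions of
$$Px=u+\varrho w,\qquad x(0)=0,\qquad u\in L^2(Q_\omega),\quad w\in L^2(Q), \tag{3.10}$$
and put $M=\|u\|+\|w\|$. Then $\|x\|\le CM$. If $\zeta$ is regular and vanishes on $\partial D$, and if $x(T)=0$ or $\zeta(T)=0$, then
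$$\int_Qx\,P^*\zeta=\int_Q(Px)\,\zeta . \tag{3.11}$$

**Lemma 3.5.** *Let $F=F_m(t,r)\cos m\theta$ be smooth and supported in $W_j\times\overline D$, with $m\ge k_j/2$ and $|F_m|\le r^{k_j/2}(1-r^2)$. Then every solution of (3.10) satisfies $\int_QxF\lesssim\varepsilon_j^{1/4}M$.*

*Proof.* Put $l=k_j/2$. By Lemma 3.2, $|F_m|\le e^{Kl}R_l$. The solution of $P^*\zeta=F$, $\zeta(T)=0$ has the form $Z(t,r)\cos m\theta$, where
$$-Z_t-\Delta_rZ+m^2r^{-2}Z=F_m,\qquad Z(t,0)=Z(t,1)=0 .$$
Since $m\ge l$, the function
$$e^{Kl}R_l(r)\int_t^T\mathbf 1_{W_j}(\tau)e^{-\lambda_l(\tau-t)}d\tau$$
is a supersolution for both $Z$ and $-Z$. By the maximum principle, $\zeta$ vanishes after $W_j$, and
$$\zeta\lesssim r^le^{-l^2\max\{t_j-t,0\}}.$$
By (3.4), $\zeta\lesssim\varepsilon_j^2$ on $Q_\omega$, and $\varrho\zeta\lesssim\varepsilon_j^{1/4}$ on $Q$. Now apply (3.11). ∎

**Lemma 3.6.** *Every solution of (3.10) satisfies*
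$$\Big|\int_{Q_j}ax(q_j+q_{j+1})\Big|+\sum_{i\ne j,j+1}\int_{Q_j}|axq_i|\lesssim\varepsilon_j^{1/4}M .$$

*Proof.* We may assume $j>j_0$. By (3.7) and (3.9), the sum over $i$ is $\lesssim\varepsilon_j^{1/2}M$. In the first integral, replacing $a$ by $a^0$ produces an error $\lesssim\varepsilon_j^2M$. By Lemma 3.4 and (3.6),
$$a^0(q_j+q_{j+1})=P^*\zeta_j+\sum_{m\in\{k,2k,3k,4k\}}F_m\cos m\theta,\qquad F_m\lesssim r^{2k}(1-r^2).$$
Lemma 3.5 applies to the last four terms. For the first, (3.11) gives
$$\int_{Q_j}xP^*\zeta_j=\int_{Q_j}(u+\varrho w)\zeta_j\lesssim\varepsilon_j^{7/4}M. \qquad∎$$

Put $q=\sum_{i\ge j_0}q_i$. This series converges in $C^\infty([0,\tau]\times\overline D)$ for every $\tau<T$. It also converges uniformly on $Q_\omega$, where $|q_i|\le\varepsilon_i$. By Lemma 3.6 and (3.5), the linear expression
$$\Phi(x,u)=\int_{Q_\omega}uq+\sum_j\int_{Q_j}axq$$
converges and satisfies $|\Phi(x,u)|\le CM$.

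The solution $y_u$ of (2.1) is of the form (3.10), with $M\le C\|u\|$. Hence
$$\ell(u)=\Phi(y_u,u)$$
is a bounded linear functional on $L^2(Q_\omega)$.

**Proposition 3.7.** (a) *There are $\delta_n\to0$ such that, for every $u$ and every $t$ between $W_{n-1}$ and $W_n$,*
$$|\langle y_u(t),q(t)\rangle-\ell(u)|\le\delta_n\|u\|.$$
*In particular, $\ell$ vanishes on $\mathcal K_0$.*

(b) *There is $u^*\in\mathcal K\cap L^\infty(Q_\omega)$ with $\ell(u^*)=1$.*

*Proof.* (a) Since $P^*q=0$,
$$\langle y_u(t),q(t)\rangle=\int_0^t\langle u+ay_u,q\rangle\,d\tau.$$
The difference from $\ell(u)$ consists of the integral of $uq$ over $(t,T)\times\omega$ and the terms with $j\ge n$. Lemma 3.6 gives the claim.

(b) We apply Lemma 3.3 repeatedly. Just before $W_{j_0}$, we steer the solution of $Py^0=u^*$, $y^0(0)=0$ to $d_{j_0}e^{-\lambda_0t}\phi_0$. On each interval $(t_j+1/k_j,\,t_j+2/k_j)$, we change the amplitude from $d_j$ to $d_{j+1}$. These intervals lie between the windows, since $t_{j+1}-t_j\ge4/k_j$. At all other times we put $u^*=0$.

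The controls used are bounded by $C_\omega d_je^{25k_j}\le C_\omega$. The solution $y^0$ is radial and equals $Y$ on each $Q_j$. By the definition of $a$, we have $y_{u^*}=y^0+\eta$ on $[0,T)$.

It follows that $y_{u^*}(t_n)\to0$ in $H$, and so $y_{u^*}(T)=0$. Finally,
$$\langle y_{u^*}(t_n),q(t_n)\rangle=\langle\eta_n,q_n\rangle=1\qquad\text{for }n>j_0,$$
and (a) yields $\ell(u^*)=1$. ∎

## 4. Proofs of the main results

**Proof of Theorem 2.1.** Let $E_\rho=\{t\mid\operatorname{dist}(\bar u(t),H_1\setminus U)>\rho\}$. Call $v\in L^\infty(0,T;H_1)$ *free* if it vanishes outside $E_\rho$ for some $\rho>0$.

By (H3), for each $\tau<T$ there are $\tau'\in(\tau,T)$ and $\rho>0$ such that $E_\rho\cap(\tau,\tau')$ has positive measure. Let $u\in\mathcal U$ be close to $\bar u$ in $L^1(0,\tau;H_1)$. By Lemma 3.1, we can replace it on $(\tau,T)$ by $\bar u+v$, with $v$ free, so as to obtain an admissible control. We call this control the *completion* of $u$. Its state $\bar x+z$ satisfies
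$$|v|_{L^\infty(\tau,T;H_1)}+|z|_{\mathcal V(\tau,T)}\le C_\tau|z(\tau)|_H,\qquad (z,v)=0\text{ on }(\tau',T). \tag{4.1}$$

**Step 1.** Let $v\in\mathcal K_0$ be free, with $(y_v,v)=0$ on $[\tau,T]$. For small $|\delta|$, the control $\bar u+\delta v$ belongs to $\mathcal U$. By (3.1), its state is $\bar x+\delta y_v+O(\delta^2)$ in $\mathcal V(0,\tau)$. Complete it after $\tau$. Using (4.1), optimality and both signs of $\delta$, we get
$$\int_0^T\big(\langle L_x[t],y_v\rangle+\langle L_u[t],v\rangle\big)dt=0 . \tag{4.2}$$

**Step 2.** Given $\tau<T$ and $\zeta\in H$, choose a free $v$ such that the linearized solution $y$ with $y(\tau)=\zeta$ vanishes near $T$, together with $v$. Set
$$\langle p(\tau),\zeta\rangle=\int_\tau^T\big(\langle L_x[t],y\rangle+\langle L_u[t],v\rangle\big)dt .$$
By (4.2), the right side does not depend on the choice of $v$, so it is linear in $\zeta$. It is bounded by Lemma 3.1. Hence $p(\tau)\in H$ is well defined.

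Let $\sigma<\tau$, and let $y$ be any linearized solution on $[\sigma,\tau]$ with a free control $v$. Concatenation gives
$$\langle p(\sigma),y(\sigma)\rangle=\int_\sigma^\tau\big(\langle L_x[t],y\rangle+\langle L_u[t],v\rangle\big)dt+\langle p(\tau),y(\tau)\rangle .$$
For $v=0$, this is the mild form of (2.2). Comparing the general case with the duality formula for (2.2), we obtain $\int_\sigma^\tau\langle\mathcal H_u[t],v\rangle dt=0$. Thus $\mathcal H_u[t]=0$ a.e. on $\bigcup_\rho E_\rho$.

**Step 3.** For a control $u$ with state $x=\bar x+z$, put
$$\mathcal E(t)=\mathcal H(t,x,u,p)-\mathcal H(t,\bar x,\bar u,p)-\langle L_x[t]+ap,z\rangle .$$
For a completed control we have $z(0)=z(\tau')=0$, so (2.2) gives $J(u)-J(\bar u)=\int_0^{\tau'}\mathcal E\,dt$.

On $(\tau,\tau')$ we have $\langle\mathcal H_u[t],v\rangle=0$. By (H2), (3.1) and (4.1), the integral of $\mathcal E$ over this interval is therefore at most $C_\tau|z(\tau)|_H^2$. Consequently, every $u\in\mathcal U$ close to $\bar u$ in $L^1(0,\tau;H_1)$ satisfies
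$$\int_0^\tau\mathcal E(t)\,dt\ge-C_\tau|z(\tau)|_H^2 . \tag{4.3}$$

Let $u=w\in U$ on $(\sigma,\sigma+\delta)\subset(0,\tau)$ and $u=\bar u$ elsewhere. Then $|z|_{\mathcal V(0,\tau)}=O(\delta)$, and (4.3) becomes
$$\int_\sigma^{\sigma+\delta}\big(\mathcal H(t,\bar x,w,p)-\mathcal H(t,\bar x,\bar u,p)\big)dt\ge-C\delta^2 .$$
Taking Lebesgue points and a countable dense set of $w\in U$, we obtain (2.3).

Condition (2.3) forces $\mathcal H_u[t]=0$ for almost every $t$ with $\bar u(t)\in\operatorname{int}U$. The difference of two adjoint states satisfying (2.3) thus solves the homogeneous equation and vanishes on $\omega$ at these times. It is zero by (H3) and (3.2). The same argument applies when $L$ is replaced by $0$. This proves (i).

**Step 4.** Let $u$ and $v$ be as in (ii). By [7, Prop. 3.20], there are $v_\delta\to v$ in $L^2(0,\tau;H_1)$ such that $\bar u+\delta u+\delta^2v_\delta$ takes its values in $U$. The corresponding states $\bar x+z_\delta$ satisfy $z_\delta/\delta\to y_u$ in $\mathcal V(0,\tau)$.

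Now $\mathcal E$ is the sum of $\delta^2\langle\mathcal H_u[t],v_\delta\rangle$ and the second order Taylor remainders of $L$ and $\langle p,f\rangle$. The second derivatives are bounded, and $(z_\delta/\delta)^2\to y_u^2$ in $L^1(0,\tau;H)$. By dominated convergence, $\delta^{-2}\int_0^\tau\mathcal E\,dt$ tends to the left side of (2.4). We conclude from (4.3). ∎

**Proof of Corollary 2.2.** The form $\Omega_T$ is continuous on $L^2(Q_\omega)$. By Theorem 2.1 with $v=0$, it is nonnegative on $\mathcal K_0\cap L^\infty(0,T;H_1)$. This set is dense in $\mathcal K_0$. Indeed, if $(y_u,u)=0$ on $[\tau,T]$, we approximate $u$ on $(0,\tau)$ by bounded controls and remove the small state at time $\tau$ by Lemma 3.1.

Suppose that $a$ does not depend on $t\in(T_1,T)$. Let $u\in\mathcal K$, extended by zero after $T$. For small $\delta>0$, Lemma 3.1 gives a control $v_\delta$ that steers $y_u(T_1)-y_u(T_1+\delta)$ from time $T_1$ to zero at time $(T_1+T)/2$, and $v_\delta\to0$. The control equal to $u$ before $T_1$ and to $u(\cdot+\delta)+v_\delta$ afterwards lies in $\mathcal K_0$ and converges to $u$. Hence $\operatorname{cl}\mathcal K_0=\mathcal K$. ∎

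**Proof of Theorem 2.3.** Take $r_0,a,b,u^*$ from Section 3. Let $0<|\mu|\le1$, let $u\in L^2(Q_\omega)$, and suppose that
$$Px=u+ax+\mu bg(x),\qquad x(0)=x(T)=0 .$$
By (G), $0\le g(x)\le C\min\{|x|,x^2\}$. The energy estimate gives $\|x\|+|x|_{L^3(Q)}\le C\|u\|$. By (3.9), $x$ is of the form (3.10) with $M\le C\|u\|$.

The main part of the proof is the estimate
$$|\ell(u)|\le C|\mu|^{1/2}\|u\|^{3/2}. \tag{4.4}$$

**Step 1. The state is small on the windows.** We claim that
$$|\mu|\int_{Q_j}\gamma_j\phi_{m_j}^2\,g(x)\lesssim\varepsilon_j^{1/4}\|u\| . \tag{4.5}$$
Write $m=m_j$, $k=k_j$ and $\tilde q=e^{\lambda_m(t-t_j)}\phi_m$. Since $P^*\tilde q=0$, (3.11) gives
$$-\mu\int_{Q_j}bg(x)\tilde q=\int_{Q_\omega}u\tilde q+\sum_{i\ne j}\int_{Q_i}(ax+\mu bg(x))\tilde q+\int_{Q_j}ax\tilde q . \tag{4.6}$$
On $Q_j$ we have $b\tilde q\ge\varepsilon_j^2\gamma_j\phi_m^2$. It therefore suffices to show that the right side is $\lesssim\varepsilon_j^{9/4}\|u\|$.

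By (3.3), $\tilde q\lesssim\varepsilon_j^{-9/4}r^m$ on $Q$, and $\tilde q\lesssim\varepsilon_j^{-9/8}$ on $Q_{j+1}$. With (3.4), we obtain:

- $\tilde q\lesssim\varepsilon_j^{6-9/4}$ on $Q_\omega$;
- $\varrho\tilde q\lesssim\varepsilon_j^{9/4}$ on $Q_i$ for $i<j$;
- $\varrho\tilde q\lesssim\varepsilon_j^{7/2-9/8}$ on $Q_{j+1}$;
- $\varrho\tilde q\lesssim\varepsilon_j^{7-9/4}$ on $Q_i$ for $i\ge j+2$.

All four exponents are at least $9/4$. Since $|ax+\mu bg(x)|\le C\varrho|x|$, the first two terms on the right of (4.6) have the required bound.

On $Q_j$ we have $\tilde q\lesssim R_m$, so replacing $a$ by $a^0$ costs $\lesssim\varepsilon_j^4\|u\|$. By Lemma 3.4(a), $a^0\tilde q$ contains only the angular frequencies $k/2$, $5k/2$ and $7k/2$, with coefficients $\lesssim\varepsilon_j^2r^{5k/2}(1-r^2)$. Lemma 3.5 then bounds the last term by $\lesssim\varepsilon_j^{9/4}\|u\|$. This proves (4.5).

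**Step 2. Two consequences of (4.5).** By (3.6) and (3.7), $\sum_i|q_i|\lesssim\varepsilon_j^{-2}$ on $Q_j$. The Cauchy–Schwarz inequality and $\int_Qg(x)\le C\|u\|^2$ give
$$|\mu|\int_{Q_j}|b|\,g(x)\sum_i|q_i|\lesssim|\mu|\int_{Q_j}\gamma_j|\phi_{m_j}|\,g(x)\lesssim\varepsilon_j^{1/8}|\mu|^{1/2}\|u\|^{3/2}. \tag{4.7}$$

Next we show that, for fixed $u$ and $\mu$,
$$\lim_{n\to\infty}\int_{Q_n}axq_n=0 . \tag{4.8}$$
Put $m=m_n$ and $\sigma=\varepsilon_n^{1/(4\nu+20)}$. By (3.6), (3.9) and Lemma 3.2,
$$aq_n\lesssim\gamma_nr^{2k_n}(1-r^2)\lesssim\gamma_nR_m.$$
The three subsets of $Q_n$ where $R_m\le\sigma$, $|\cos m\theta|\le\sigma$ and $|x|\le\sigma$, respectively, contribute at most $C\sigma^{1/2}(1+\|u\|)$ to $\int_{Q_n}\gamma_nR_m|x|$.

On the remaining set $S$ we have $\phi_m^2g(x)\ge c\sigma^{4+\nu}$. By (4.5),
$$\int_S\gamma_n\lesssim\sigma^{-4-\nu}\varepsilon_n^{1/4}\frac{\|u\|}{|\mu|}=\sigma\frac{\|u\|}{|\mu|}.$$
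Moreover, $\int_S\gamma_nR_m|x|\le\|x\|\,(\int_S\gamma_n)^{1/2}$. Altogether,
$$\int_{Q_n}axq_n\lesssim C(u,\mu)\,\varepsilon_n^{1/(8\nu+40)},$$
and (4.8) follows from (3.5).

**Step 3. Proof of (4.4).** Apply (3.11) to the finite sum $q^n=\sum_{i\le n}q_i$:
$$0=\int_{Q_\omega}uq^n+\sum_j\int_{Q_j}axq^n+\mu\sum_j\int_{Q_j}bg(x)q^n . \tag{4.9}$$
If $j\ne n$, then $q^n$ contains either both of $q_j,q_{j+1}$ or neither. Lemma 3.6 thus gives
$$\int_{Q_j}axq^n\lesssim\varepsilon_j^{1/4}\|u\|,\qquad\text{uniformly in }n\ne j.$$
The term with $j=n$ tends to zero, by (4.8) and Lemma 3.6. The last series in (4.9) is dominated by (4.7). Letting $n\to\infty$, we find
$$|\Phi(x,u)|\le C|\mu|^{1/2}\|u\|^{3/2}.$$

The difference $z=x-y_u$ solves $Pz=az+\mu bg(x)$ with $z(0)=0$. Since $g(x)\le C|x|^{3/2}$,
$$\|z\|\le C|\mu|\,\|g(x)\|\le C|\mu|\,\|u\|^{3/2}. \tag{4.10}$$
Hence $z$ is of the form (3.10), with zero control and $M\le C|\mu|\,\|u\|^{3/2}$. As $\ell(u)=\Phi(x,u)-\Phi(z,0)$, we obtain (4.4).

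**Step 4. The cost.** In Proposition 3.7, choose $n$ such that $8\|u^*\|\delta_n\le1$. Take a smooth function $\vartheta(t)$, compactly supported between $W_{n-1}$ and $W_n$, with $\int\vartheta^2dt=1$. Put
$$\psi=2\|u^*\|\,\vartheta q,\qquad\Sigma(x)=\Big(\int_0^T\langle\psi(t),x(t)\rangle^2dt\Big)^{1/2}.$$
Then $\psi\in C^\infty(\overline Q)$ and, for every $u\in L^2(Q_\omega)$,
$$\big|\Sigma(y_u)-2\|u^*\|\,|\ell(u)|\big|\le\tfrac14\|u\| .$$
In particular $\Sigma(y_{u^*})\ge\frac74\|u^*\|$, which proves (i).

If $x(T)=0$ and $\mu\neq0$, then (4.4) and (4.10) give
$$\Sigma(x)\le\tfrac14\|u\|+C|\mu|^{1/2}\|u\|^{3/2}.$$
The right side is at most $\frac12\|u\|$ when $|\mu|\,\|u\|$ is small enough. In that case
$$J(u)=\tfrac12\|u\|^2-\tfrac12\Sigma(x)^2\ge\tfrac38\|u\|^2,$$
which proves (ii). ∎

**Proof of Corollary 2.4.** Since $U$ is bounded, every $u\in\mathcal U$ satisfies $\|u\|\le C$ and $\|u\|^2\le C|u|_{L^1(0,T;H_1)}$. The minimality statements thus follow from Theorem 2.3(ii).

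Assumption (H3) holds, and $p=0$ satisfies (2.2) and (2.3). By Theorem 2.1(i), it is the only such adjoint state, and there is no abnormal multiplier. We have $\mathcal H_u=0$, so the curvature term vanishes. The direction $u^*$ is bounded and hence critical. Finally,
$$\Omega_T(u^*)=\|u^*\|^2-\Sigma(y_{u^*})^2<0.$$

If $\mu=0$, then $\tau u^*$ is admissible for small $\tau>0$, and $J(\tau u^*)=\frac{\tau^2}2\Omega_T(u^*)<0$. ∎

## 5. Two examples

### 5.1. A perturbation of high order

Let $U$ be the unit ball of $L^2(\omega)$, let $\nu\ge2$ be even, and take $g(s)=s^\nu/(1+s^\nu)$. Theorem 2.3 provides a control region, depending on $\nu$, and smooth data for the equation
$$x_t=\Delta x+ax+\mu b\,\frac{x^\nu}{1+x^\nu}+u,\qquad x(0)=x(T)=0 .$$

The derivatives of the data along $\bar x=0$ of order less than $\nu$ do not depend on $\mu$. Nevertheless, $\bar u=0$ is the unique global minimizer for all small $\mu\ne0$, while for $\mu=0$ it is not a local minimizer. Thus derivatives of no fixed finite order decide local optimality for this class of problems, even when the second variation takes negative values.

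The optimal value is also discontinuous in $\mu$. It is zero for small $\mu\ne0$ and negative for $\mu=0$.

Finally, let $\mu\ne0$. By (4.4), the contingent cone to the admissible set at $0$ lies in $\ker\ell$, so it does not contain $u^*\in\mathcal K$. The conclusion of Lyusternik's tangent space theorem therefore fails, although the linearized system is null controllable on every time interval and approximately controllable.

### 5.2. An autonomous equation at rest

Suppose that $f$ does not depend on $t$ and that the local minimizer is a steady state, with a constant control in $\operatorname{int}U$. If its adjoint state is bounded, Corollary 2.2 gives $\Omega_T\ge0$ on the whole of $\mathcal K$. This holds for every domain and control region allowed in Section 1.

Corollary 2.2 also applies to (2.5) when $a=0$, for any bounded $b$. Hence the potential in Theorem 2.3 cannot be removed. It can, however, be made arbitrarily small in any given $C^l$ norm, by increasing $j_0$.
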